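# Log-linear Guardedness of Linearly Encoded Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass log-linear classifier can sometimes recover a concept from a log-linearly guarded representation. The known construction assumes that a complete nonlinear copy of the concept survives erasure. We ask what happens when the concept is exactly linear. For a halfspace concept spread over $D$ independent features with exponential tails, we determine how many classes a downstream classifier needs to undo the erasure. A constant number suffices for rectified or binary features. For uniform or exponential features, the answer is $\Theta(\sqrt D)$. For smooth non-Gaussian features, it is $\exp(\Theta(\sqrt D))$, but it falls to $\Theta(D)$ if the softmax probabilities are read instead of the predicted label. The lower bounds rest on dimension-free estimates of the error in Stein's lemma for non-Gaussian features.

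## 1 Introduction

Linear concept erasure edits a representation so that no log-linear model can predict a protected attribute from it (Ravfogel et al., 2020, 2022; Belrose et al., 2023). Ravfogel et al. (2023) call this property **log-linear guardedness** and show that downstream predictions need not inherit it. If the attribute is constant on the regions of a hyperplane arrangement in the guarded space, a multiclass classifier can output the region and thereby disclose the attribute. Their leading example is an XOR pattern on four quadrants.

The usual motivation for linear erasure is a different picture, in which the concept is a direction in representation space. This suggests a question. *If the concept really is a halfspace, can a downstream log-linear classifier undo its erasure, and how many classes does it need?*

We answer this question for representations with $D$ independent, identically distributed features. As $D$ grows, the leakage available to an unrestricted adversary tends to a value determined by the Fisher information $J$ of one feature. That value follows from classical estimation theory. Our contribution is the number of classes needed to obtain any fixed fraction of it.

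| Feature distribution | Available leakage | Classes needed |
|---|---|---|
| Rectified Gaussian, Bernoulli | $1$ | $\Theta(1)$ |
| Uniform, exponential | $1$ | $\Theta(\sqrt D)$ |
| Laplace, logistic, Gaussian mixtures | $\frac2\pi\arcsin\sqrt{1-1/J}$ | $\exp(\Theta(\sqrt D))$ |
| Gaussian | $0$ | no number suffices |

The lower bounds (§3) are guarantees for linear erasure against adversarial multiclass classifiers with unrestricted weights. They follow from a form of Stein's lemma whose $\ell_1$ error is $O(k)$ for functions of $k$ linear forms. For partitions into convex cells, the error is controlled by the entropy of the partition. The general constructions (§4) use random classifiers whose largest logit approximates a nonlinear statistic of the guarded features.

## 2 Guardedness of a Linear Concept

### 2.1 Preliminaries

Fix a distribution $\rho$ on $\mathbb R$ with mean $0$, variance $1$ and $\int e^{a_0|s|}\rho(ds)<\infty$ for some $a_0>0$. We also write $\rho$ for its density when there is one. The representation $X\in\mathbb R^D$ has independent coordinates with law $\rho$. Fix $B\ge1$, and let $w$ be a unit vector with $\|w\|_\infty\le B/\sqrt D$. The **linear concept** is
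$$Z=\begin{cases}+1,&S>0,\\-1,&S\le0,\end{cases}\qquad S=w\cdot X .$$

Throughout, $D$ is sufficiently large, and limits are taken as $D\to\infty$ along any sequence of such $w$. Constants $c,C>0$ may depend on $\rho$, $B$ and other explicitly fixed objects, but never on $D$, $w$ or the classifier. By Lindeberg's theorem, sums $\sum_iw_ig(X_i)$ with centered $g\in L^2(\rho)$ are jointly asymptotically normal. In particular, $\mathbb EZ\to0$ and $\mathbb E|S|\to\sqrt{2/\pi}$.

The **Fisher information** is $J=\int\rho'^2/\rho$ if $\rho$ has an absolutely continuous density, and $J=\infty$ otherwise. When $J<\infty$, the score $\sigma=-\rho'/\rho$ satisfies $\mathbb E\sigma(X_1)=0$ and $\mathbb E[X_1\sigma(X_1)]=1$. Hence $J\ge1$, with equality only for the Gaussian.

### 2.2 Guardedness

An affine map $h$ log-linearly guards $X$ if the log-linear $\mathcal V$-information from $h(X)$ to $Z$ is zero. This holds if and only if $\operatorname{Cov}(h(X),Z)=0$ (Belrose et al., 2023). Equivalently, the linear part of $h$ annihilates
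$$v=\mathbb E[ZX]/\mathbb E|S| .$$
We have $w\cdot v=1$, and Bessel's inequality gives $\|v\|_2\le2$. Define the **guarded representation**
$$\widetilde X=X-Sv .$$

Every guarding affine map factors through $\widetilde X$. Those of rank $D-1$, such as LEACE, are affinely equivalent to it. It therefore suffices to study $\widetilde X$. Nothing changes if $X$ is first transformed by an invertible affine map.

We call $f:\mathbb R^D\to\mathbb R$ **invariant** if $f(x+tv)=f(x)$ for all $x$ and $t$. The functions of $\widetilde X$ are exactly the invariant functions of $X$.

### 2.3 Leakage

**Definition 2.1 (Leakage).** For a random variable $\widehat Y$, let $\operatorname{Leak}(\widehat Y)$ be the total variation distance between its laws given $Z=1$ and given $Z=-1$.

This is half the $L_1$ independence gap of Ravfogel et al. (2023). The best accuracy in predicting $Z$ from $\widehat Y$ is $\frac12+\frac12\operatorname{Cor}(\widehat Y)$, where $\operatorname{Cor}(\widehat Y)=\sup_{|g|\le1}\mathbb E[Zg(\widehat Y)]$. The triangle inequality and the choice of a constant $g$ give
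$$|\operatorname{Leak}(\widehat Y)-\operatorname{Cor}(\widehat Y)|\le|\mathbb EZ|\le\operatorname{Cor}(\widehat Y).\tag{1}$$
Thus the two quantities differ by $o(1)$, and $\operatorname{Leak}\le2\operatorname{Cor}$.

**Definition 2.2 (Hard and Soft Heads).** Consider $K$ logits, each an affine function of $\widetilde X$. A **hard head** outputs the index of the largest logit, with ties going to the smallest index. A **soft head** outputs the sign of a linear function of the $K$ softmax probabilities.

## 3 Theoretical Analysis

### 3.1 Problem Formulation

Let $K_{\rm hard}(\ell)$ and $K_{\rm soft}(\ell)$ be the fewest classes with which a head of each kind attains leakage at least $\ell$. Their growth depends on the following properties of $\rho$.

**Definition 3.1.**

- $\rho$ has an **edge of order $\gamma\ge0$** if, possibly after reflection, it is supported in some $[s_0,\infty)$ and $\rho([s_0,s_0+t))\ge ct^\gamma$ for all small $t>0$.
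- $\rho$ is **regular** if it has a density of bounded variation whose derivative, a signed measure $\rho'$, satisfies $\int s^2|\rho'|(ds)<\infty$.
- $\rho$ is **smooth** if $J<\infty$ and the set where its continuous density is positive is an interval.

An atom at an endpoint of the support is an edge of order $0$, and a jump of the density there is an edge of order $1$. Every log-concave $\rho$ is regular. By Cauchy–Schwarz, so is every $\rho$ with $J<\infty$.

**Theorem 3.2.** *Let $\lambda=\frac2\pi\arcsin\sqrt{1-1/J}$. Then $\operatorname{Leak}(\widetilde X)\to\lambda$. For every fixed $0<\ell<\lambda$, the following hold.*

*(a) For every $\rho$, $K_{\rm hard}(\ell)\le\exp(O(\sqrt D))$ and $K_{\rm soft}(\ell)=O(D)$.*

*(b) If $\rho$ has an edge of order $\gamma<2$, then $\lambda=1$ and $K_{\rm hard}(\ell)=O(D^{\gamma/2})$.*

*(c) If $\rho$ is regular, then $K_{\rm hard}(\ell)$ and $K_{\rm soft}(\ell)$ are $\Omega(\sqrt D)$.*

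*(d) If $\rho$ is smooth, then $K_{\rm hard}(\ell)=\exp(\Theta(\sqrt D))$ and $K_{\rm soft}(\ell)=\Theta(D)$.*

We prove (b) and (c) in §3.3, the lower bounds of (d) in §3.4, and the remaining claims in §4.

### 3.2 A Stein Identity

Let $\rho$ be regular, and define the signed measure
$$\nu(ds)=s\rho(s)\,ds+\rho'(ds).$$
It satisfies $\int(1+s^2)|\nu|(ds)<\infty$. Because $\rho$ has mean $0$ and variance $1$, the measure $\nu$ annihilates affine functions.

For a bounded Borel function $F$ and a finite signed measure $\mu$, define $r^\mu(F)\in\mathbb R^D$ by
$$r_i^\mu(F)=\int\mathbb EF(X_1,\dots,X_{i-1},s,X_{i+1},\dots,X_D)\,\mu(ds).$$
If $F$ is also Lipschitz, integration by parts in each coordinate gives
$$\mathbb E[XF(X)]=\mathbb E[\nabla F(X)]+r^\nu(F).\tag{2}$$
For Gaussian features $\nu=0$, and this is Stein's lemma. Our task is to bound the remainder.

A **bump** is a probability density $\beta(s)\propto(\delta^2-(s-s_1)^2)_+^4$. We identify $\beta''$ with the measure $\beta''(s)\,ds$. A regular density is bounded below on some interval, so $\rho\ge p\beta$ for some bump $\beta$ and some $p\in(0,1)$.

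**Lemma 3.3 (Few Linear Forms).** *Let $\rho$ be regular, and fix a bump $\beta$ and $p\in(0,1)$ with $\rho\ge p\beta$. Let $F(x)=G(Ax)$, where $A$ has rank at most $k$, $G$ is continuous and $|G|\le1$. Then*
$$\|r^\nu(F)\|_1\le Ck,\qquad\|r^{\beta''}(F)\|_1\le C\sqrt k .$$
*If $A=w^\top$, then also $\|r^\nu(F)\|_\infty\le C/D$.*

*Proof.* See App. A.1. ∎

To connect (2) to the concept, let
$$\varphi(s)=e^{s^2/2}\int_{|s|}^\infty e^{-t^2/2}\,dt .$$
This function is Lipschitz, even, decreasing in $|s|$ and bounded by $2$. It solves Stein's equation $s\varphi(s)-\varphi'(s)=\operatorname{sgn}s$ for $s\ne0$.

**Lemma 3.4.** *Let $\rho$ be regular. Then $\|v-w\|_\infty\le C/D$. Moreover, if $f$ is invariant and Lipschitz, $|f|\le1$, and $F(x)=\varphi(w\cdot x)f(x)$, then*
$$\mathbb E[Zf(X)]\le v\cdot r^\nu(F)+C/\sqrt D.\tag{3}$$

*Proof.* Let $g$ be Lipschitz with $|g|\le1$. By (2) and Lemma 3.3,
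$$\mathbb E[Xg(S)]=\mathbb E[g'(S)]\,w+r,\qquad\|r\|_\infty\le C/D .$$
The component orthogonal to $w$ is $r-(w\cdot r)w$. Its entries are bounded by $\|r\|_\infty+\|r\|_2\|w\|_\infty\le C/D$. Letting $g$ tend to the sign function and dividing by $\mathbb E|S|$ proves the first claim.

Invariance and $w\cdot v=1$ give $v\cdot\nabla F(X)=\varphi'(S)f(X)$ almost surely. Stein's equation and (2) now yield
$$\mathbb E[Zf]=w\cdot\mathbb E[XF]-v\cdot\mathbb E[\nabla F]=(w-v)\cdot\mathbb E[XF]+v\cdot r^\nu(F).$$
The first term on the right is at most $2\|w-v\|_2\le C/\sqrt D$. ∎

In particular, $\|v\|_\infty\le C/\sqrt D$ for regular $\rho$.

### 3.3 Features with an Edge

We start with a guarantee that allows arbitrary processing of the logits.

**Theorem 3.5.** *If $\rho$ is regular and $\widehat Y$ is a measurable function of $k\ge1$ linear forms of $\widetilde X$, then $\operatorname{Leak}(\widehat Y)\le Ck/\sqrt D$.*

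*Proof.* By (1), it suffices to bound $\mathbb E[Zf]$ for $f(x)=G(Ax)$, where $|G|\le1$, $Av=0$, and $A$ has full row rank at most $k$. Since $AX$ has a density, mollification lets us assume that $G$ is Lipschitz. The function $F$ of Lemma 3.4 depends on at most $k+1$ linear forms. Lemma 3.3 gives
$$v\cdot r^\nu(F)\le\|v\|_\infty\|r^\nu(F)\|_1\le Ck/\sqrt D,$$
and (3) completes the proof. ∎

This proves Theorem 3.2(c). The matching construction uses a simple observation. Erasure can push a feature beyond the edge of its support, and it can do so for only one value of the concept.

**Proposition 3.6.** *If $\rho$ has an edge of order $\gamma<2$, then $K_{\rm hard}(\ell)=O(D^{\gamma/2})$ for every fixed $\ell<1$.*

*Proof.* Replacing $(X,w)$ by $(-X,-w)$ if necessary, assume that $X_i\ge s_0$ almost surely.

The coordinates with $|v_i|<1/(2\sqrt D)$ contribute at most $\frac12$ to $w\cdot v=1$. If there are $n$ other coordinates, they contribute at most $2B\sqrt{n/D}$. Hence $n\ge D/(16B^2)$. At least half of these $v_i$ share a sign. We treat the positive case; in the negative case, exchange $S$ and $-S$.

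For $K=o(D)$, choose $K-1$ of these coordinates. Give class $0$ the logit $0$, and give each chosen $i$ the logit
$$s_0-\widetilde X_i=v_iS-(X_i-s_0).$$
If $S\le0$, class $0$ wins. If $S>t>0$ and some chosen $i$ has $X_i<s_0+t/(2\sqrt D)$, class $0$ loses. So the head determines $Z$ with error probability at most
$$\mathbb P(|S|\le t)+\exp\!\Big(-c(K-1)\big(t/(2\sqrt D)\big)^\gamma\Big).$$
Choose $t$ small and then take $K$ to be a large multiple of $D^{\gamma/2}$. ∎

Together with the limit $\operatorname{Leak}(\widetilde X)\to\lambda$, this gives Theorem 3.2(b). Uniform and exponential features are regular and have an edge of order $1$, so for them $K_{\rm hard}(\ell)=\Theta(\sqrt D)$.

### 3.4 Smooth Features

Counting linear forms says nothing once $K$ exceeds $D$. To go further, we use the convexity of the decision regions of a hard head. We write $\mathrm H$ and $\mathrm I$ for entropy and mutual information in nats.

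**Lemma 3.7 (Convex Partitions).** *Fix a bump $\beta$ and a compact interval $\Delta$ whose interior contains $\operatorname{supp}\beta$. Suppose that $\rho\ge p\operatorname{Unif}(\Delta)$ for a fixed $p\in(0,1)$. Partition $\mathbb R^D$ into finitely many convex Borel cells, and let $W$ be the index of the cell containing $X$. If $F$ is constant on each cell and $|F|\le1$, then*
$$\|r^{\beta''}(F)\|_1\le C\,\mathrm H(W).$$

*Proof.* We first prove an inequality in one dimension. Let $u\ge0$ be bounded and log-concave on $\Delta$, with average $1$. Let $\operatorname{Ent}(u)$ be the average of the nonnegative function $u\log u-u+1$. We claim that
$$\int u\beta''\le C\operatorname{Ent}(u).\tag{4}$$

- **Case 1:** $u<\frac12$ somewhere on $\operatorname{supp}\beta$. The set $\{u\ge\frac12\}$ is an interval, so $u<\frac12$ on a whole component of $\Delta\setminus\operatorname{supp}\beta$. Hence $\operatorname{Ent}(u)\ge c$. The left side of (4) is at most $|\Delta|\,\|\beta''\|_\infty$, so (4) holds.
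- **Case 2:** $u\ge\frac12$ on $\operatorname{supp}\beta$. There $\log u$ is bounded and concave, so $\int\beta''\log u\le0$. Since $\int\beta''=0$, we get $\int u\beta''\le\int(u-1-\log u)\beta''$. For $t\ge\frac12$,
$$0\le t-1-\log t\le2(t\log t-t+1),$$
because both functions and their derivatives vanish at $1$, and $t^{-2}\le2t^{-1}$. This gives (4).

Now generate $X$ as follows. Put each index in a set $T$ independently with probability $p$. Draw $X_i$ from $\operatorname{Unif}(\Delta)$ if $i\in T$, and from $(\rho-p\operatorname{Unif}(\Delta))/(1-p)$ otherwise. Let $U$ record $T$ and the coordinates outside $T$. Let $U_{-i}$ record the same data for the indices other than $i$.

Fix $i$ and condition on $U_{-i}$. For $s\in\Delta$, let $u_y(s)$ be the probability of cell $y$ when $X_i$ is set to $s$, and let $\bar u_y$ be its average over $\Delta$. Up to normalization, $u_y(s)$ is the volume of a section of a convex set, namely the part of cell $y$ in a box. By the Brunn–Minkowski inequality, $u_y$ is log-concave.

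Since $\sum_yu_y=1$, the numbers $\int u_y\beta''$ sum to zero. This turns the one-sided bound (4) into a two-sided one:
$$\sum_y\Big|\int u_y\beta''\Big|=2\sum_y\Big(\int u_y\beta''\Big)_+\le C\sum_{y:\,\bar u_y>0}\bar u_y\operatorname{Ent}(u_y/\bar u_y).$$
The last sum is the mutual information between $X_i$ and $W$, given the value of $U_{-i}$ and the event $i\in T$. Averaging over $U_{-i}$ gives
$$|r_i^{\beta''}(F)|\le\frac Cp\,\mathrm I(X_i;W\mid U).$$
The coordinates are independent given $U$. Therefore $\sum_i\mathrm I(X_i;W\mid U)\le\mathrm I(X;W\mid U)\le\mathrm H(W)$. ∎

**Theorem 3.8.** *Let $\rho$ be smooth. For every $\eta>0$ there is a constant $C_\eta$ with the following properties.*

*(i) If $\widehat Y$ is a finite-valued Borel function of $\widetilde X$ with convex level sets, then*
$$\operatorname{Leak}(\widehat Y)\le\eta+C_\eta\frac{1+\mathrm H(\widehat Y)}{\sqrt D}.$$

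*(ii) If $\widehat Y$ is a measurable function of $k\ge1$ linear forms of $\widetilde X$, then $\operatorname{Leak}(\widehat Y)\le\eta+C_\eta\sqrt{k/D}$.*

*Proof.* Here $\nu=\psi\rho$, where $\psi(s)=s-\sigma(s)$ lies in $L^2(\rho)$ and is orthogonal to the affine functions. Thus $r_i^\nu(F)=\mathbb E[\psi(X_i)F(X)]$. Mollification preserves invariance, so dominated convergence extends (3) to every invariant Borel $f$ with $|f|\le1$.

We next approximate $\psi$ by the functions $\beta''/\rho$, for bumps $\beta$ supported in the open interval $\Omega=\{\rho>0\}$. Suppose $g\in L^2(\rho)$ is orthogonal to all of them. Then $g$ is locally integrable on $\Omega$, and its convolution with any centered bump has zero second derivative on the interval where it is defined. Shrinking the bump shows that $g$ is affine on $\Omega$, so $g\perp\psi$. Hence $\psi$ lies in the closed span of these functions, and we can write
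$$\psi=\sum_{j=1}^m\alpha_j\beta_j''/\rho+\zeta,\qquad\|\zeta\|_{L^2(\rho)}\le\eta/8 .$$

The remainder $\zeta$ is centered. Since $|F|\le2$ and $\|v\|_2\le2$, Cauchy–Schwarz gives $\mathbb E[F\sum_iv_i\zeta(X_i)]\le\eta/2$. By (3),
$$\mathbb E[Zf]\le\frac\eta2+\frac C{\sqrt D}\Big(1+\sum_{j=1}^m|\alpha_j|\,\|r^{\beta_j''}(F)\|_1\Big).\tag{5}$$
The density $\rho$ is continuous and positive on $\Omega$, so Lemmas 3.3 and 3.7 apply to every $\beta_j$.

For (i), let $f$ be a function of $\widehat Y$, and write
$$F(x)=\int_0^2\mathbf 1[\varphi(w\cdot x)>t]\,f(x)\,dt .$$
The set $\{\varphi(w\cdot x)>t\}$ is a slab or is empty. Cut each level set of $\widehat Y$ along the two faces of the slab. The integrand is constant on the resulting convex cells, and this partition has entropy at most $\mathrm H(\widehat Y)+\log3$. Apply Lemma 3.7 for each $t$, and then (5) and (1).

For (ii), mollify as in Theorem 3.5 and apply the second bound of Lemma 3.3 in (5). ∎

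A hard head has convex level sets and entropy at most $\log K$. A soft head depends on $K$ linear forms. Taking $\eta=\ell/2$ proves both lower bounds in Theorem 3.2(d).

## 4 Recovering the Concept

We now return to an arbitrary $\rho$ as in §2.1. Let $\Lambda(a)=\log\mathbb Ee^{aX_1}$. For $0<a<a_0/2$, define
$$e_a(s)=e^{as-\Lambda(a)},\qquad g_a(s)=e_a(s)-1-as,\qquad Q_{u,a}=\sum_iu_i\big(e_a(\widetilde X_i)-1\big).$$

### 4.1 A Soft Downstream Classifier

**Lemma 4.1.** *If $0<\ell<\lambda$, then some finite combination $g=\sum_jc_jg_{a_j}$ satisfies*
$$\tfrac2\pi\arcsin\operatorname{corr}(g(X_1),X_1)>\ell .$$

*Proof.* Let $q\in L^2(\rho)$ be centered and orthogonal to every $g_a$, and put $m=\mathbb E[X_1q(X_1)]$. Then
$$\int e^{as}q(s)\,\rho(ds)=ma\int e^{as}\,\rho(ds).$$
Both sides are analytic for $|\operatorname{Re}a|<a_0/2$, so the identity holds on the imaginary axis. By Fourier uniqueness, $q\rho=-m\rho'$ in the sense of distributions.

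If $m=0$, then $q=0$. Otherwise $\rho'$ is a finite measure, so $\rho$ has a density. The same identity then shows that this density is absolutely continuous, with score $q/m\in L^2(\rho)$. Thus $J<\infty$ and $q=m\sigma$.

Among centered functions, the orthogonal complement of the $g_a$ is therefore zero if $J=\infty$, and is contained in $\mathbb R\sigma$ otherwise. The component of the identity function along $\sigma$ has squared norm $1/J$. So its projection on the closed span of the $g_a$ has norm at least $\sqrt{1-1/J}$. Take $g$ sufficiently close to this projection. ∎

**Lemma 4.2.** *Fix $\chi(s)=s^me^{as}$, with $m\ge0$ an integer and $0<a<a_0/2$. If $\|u\|_\infty=O(D^{-1/2})$, then*
$$\sum_iu_i\chi(\widetilde X_i)=\sum_iu_i\chi(X_i)-(u\cdot v)\,\mathbb E[\chi'(X_1)]\,S+o_P(1).$$
*In particular, $\sum_iu_i(\chi(\widetilde X_i)-\mathbb E\chi(X_1))=O_P(1)$.*

*Proof.* Since $S=O_P(1)$, it suffices to work on the event $|S|\le R$ for fixed $R$. Expand each $\chi(X_i-v_iS)$ to first order. The total remainder is at most
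$$R^2\sum_i|u_i|v_i^2\sup_{|t|\le2R}|\chi''(X_i+t)|,$$
whose expectation is $O(D^{-1/2})$. The coefficient $\sum_iu_iv_i\chi'(X_i)$ of $-S$ has mean $(u\cdot v)\mathbb E\chi'(X_1)$ and variance $O(1/D)$. ∎

**Theorem 4.3.** *For $0<\ell<\lambda$, we have $K_{\rm soft}(\ell)=O(D)$.*

*Proof.* Take $g$ from Lemma 4.1, and put $Q=\sum_jc_jQ_{w,a_j}$. Since $w\cdot v=1$ and $\mathbb Ee_a'(X_1)=a$, Lemma 4.2 gives
$$Q=\sum_iw_ig(X_i)+o_P(1).$$
The pair $(S,Q)$ is thus asymptotically normal. The signs of two centered jointly normal variables with correlation $r$ have correlation $\frac2\pi\arcsin r$. Hence $\lim\mathbb E[Z\operatorname{sgn}Q]>\ell$.

Use one class with logit $a_j\widetilde X_i-\Lambda(a_j)$ for each pair $(i,j)$, and one class with logit $0$. Dividing $Q$ by the positive softmax normalizer gives a linear function of the class probabilities. So $\operatorname{sgn}Q$ is a soft head with $O(D)$ classes, and (1) finishes the proof. ∎

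### 4.2 A Hard Downstream Classifier

A hard head cannot add exponentials. It can, however, approximate their sum by a maximum of affine functions.

**Lemma 4.4.** *Fix $0<a<a_0/2$ and $\eta>0$, and suppose $c/\sqrt D\le u_i\le C/\sqrt D$ for all $i$. There is a maximum $M$ of $\exp(O(\sqrt D))$ affine functions such that*
$$\mathbb P\big(|M(\widetilde X)-Q_{u,a}|>\eta\big)\le\eta .$$

*Proof.* See App. A.2. ∎

**Theorem 4.5.** *For $0<\ell<\lambda$, we have $K_{\rm hard}(\ell)\le\exp(O(\sqrt D))$.*

*Proof.* Write $w=u^+-u^-$, where $u_i^\pm=\max(\pm w_i,0)+D^{-1/2}$. The statistic $Q$ of Theorem 4.3 becomes $Q^+-Q^-$, where each of $Q^\pm$ is a sum of a fixed number of terms covered by Lemma 4.4. Approximate every term with tolerance $\eta$, and call the resulting sums $M^\pm$.

A sum of maxima of affine functions is again such a maximum, and the numbers of pieces multiply. So each of $M^\pm$ has $\exp(O(\sqrt D))$ pieces. Use all these pieces as logits. The winning class reveals the sign of $M^+-M^-$ whenever this difference is nonzero.

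Since $Q$ has a nondegenerate normal limit, this sign agrees with $\operatorname{sgn}Q$ except with probability $O(\eta)+o(1)$. For sufficiently small fixed $\eta$, the leakage exceeds $\ell$. ∎

No adversary can improve on the value approached by these heads.

**Proposition 4.6.** $\limsup\operatorname{Leak}(\widetilde X)\le\lambda$.

*Proof.* See App. A.3. ∎

This completes the proof of Theorem 3.2.

### 4.3 Discussion

**Labels and probabilities.** Ravfogel et al. (2023, §5) train their adversary through a softmax and apply the argmax at inference time. They observe no increase in loss. Theorem 3.2(d) shows that this step can cost almost everything. For Laplace features, $J=2$, and a soft head with $O(D)$ classes predicts the erased concept with accuracy arbitrarily close to 75%. Every hard head with $\exp(o(\sqrt D))$ classes is asymptotically at chance.

**Sampling and repeated queries.** Suppose that $n$ heads with $K$ classes are applied to the same $\widetilde X$, each chosen from the earlier outputs. The transcript has convex level sets and entropy at most $n\log K$. For smooth features it therefore leaks $o(1)$ whenever $n\log K=o(\sqrt D)$. The same holds for labels sampled from the softmax, because sampling is an argmax after adding independent Gumbel noise to the biases.

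**Sensitivity to the feature law.** For standardized gamma features of shape $\gamma<2$, a sublinear number of classes recovers the concept almost perfectly. For $\gamma>2$ the law is smooth, and any constant leakage requires $\exp(\Omega(\sqrt D))$ classes. The representation is exactly log-linearly guarded in both cases.

## 5 Related Work

Ravfogel et al. (2023) establish the possibility of multiclass leakage under their Voronoi assumption. Belrose et al. (2023) characterize guardedness by equality of class means and note that a classifier stacked on softmax probabilities can leak. Neither gives a lower bound on the number of classes that grows with the dimension. For the related procedure of regressing out an observed confound, Hamdan et al. (2022) show empirically that non-normal and discrete features leak to nonlinear models. Their explanation for discrete features is close to the case $\gamma=0$ of Proposition 3.6.

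When all weights are equal, $\widetilde X$ is the vector of residuals from the sample mean. Independence of the mean and the residuals characterizes the Gaussian (Geary, 1936). The fraction $1-1/J$ is familiar from the efficiency of the Pitman estimator (Port and Stone, 1974), and our proof of Proposition 4.6 is the standard argument for the convolution theorem of Hájek (1970). We claim no novelty for the value of $\lambda$.

The closest geometric work is that of De et al. (2023). They show that approximating a Euclidean ball of Gaussian measure $\frac12$ takes $\exp(\Theta(\sqrt D))$ halfspaces, using a logarithmic bound on the convex influence of polytopes. Lemma 3.7 plays a similar role for non-Gaussian product laws and arbitrary convex partitions, with entropy in place of the logarithm of the number of facets. Lemma 4.4 follows the random constructions of Nazarov (2003), O'Donnell and Wimmer (2007) and De et al. The invariance principle of Harsha et al. (2012) requires facet normals with no large coordinates, which an adversarial head need not have.

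We also borrow Stein's method (Stein, 1972), the splitting of a density into a bump and a remainder (see Bally and Caramellino, 2016), and the leverage-score argument of Cohen et al. (2015). Bounding a sum of coordinatewise information terms by the length of a message is common in distributed estimation (e.g., Barnes et al., 2020).

## 6 Conclusion

Erasing an exactly linear concept from independent non-Gaussian features leaves a constant amount of information about it. Whether a downstream log-linear classifier can expose that information depends on the feature distribution. A constant number of classes suffices when there is an atom at the edge of the support, and order $\sqrt D$ is required when a regular density jumps there. For smooth features, erasure protects against the labels of every classifier with $\exp(o(\sqrt D))$ classes, and this range cannot be extended.

## Limitations

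We assume identically distributed independent features with exponential tails, a concept with spread-out weights, and erasure computed from the population. The results are asymptotic, and we have not tested them on neural representations. We do not prove that the exponent $\gamma/2$ is optimal for $\gamma\notin\{0,1\}$. The exponential lower bound does not cover densities with gaps in their support.

## Ethical Considerations

Our guarantees hold only under the stated distributional assumptions. They should not be used to certify the fairness or privacy of a deployed system.

## References

Vlad Bally and Lucia Caramellino. 2016. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22(4).

Leighton Pate Barnes, Yanjun Han, and Ayfer Özgür. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21.

Nora Belrose, David Schneider-Joseph, Shauli Ravfogel, Ryan Cotterell, Edward Raff, and Stella Biderman. 2023. LEACE: Perfect linear concept erasure in closed form. In *NeurIPS*.

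Michael B. Cohen, Yin Tat Lee, Cameron Musco, Christopher Musco, Richard Peng, and Aaron Sidford. 2015. Uniform sampling for matrix approximation. In *ITCS*.

Anindya De, Shivam Nadimpalli, and Rocco A. Servedio. 2023. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

R. C. Geary. 1936. The distribution of "Student's" ratio for non-normal samples. *Supplement to the Journal of the Royal Statistical Society*, 3(2).

Jaroslav Hájek. 1970. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14.

Jaroslav Hájek and Zbyněk Šidák. 1967. *Theory of Rank Tests*. Academic Press.

Sami Hamdan, Bradley C. Love, Georg G. von Polier, Susanne Weis, Holger Schwender, Simon B. Eickhoff, and Kaustubh R. Patil. 2022. Confound-leakage: Confound removal in machine learning leads to leakage. arXiv:2210.09232.

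Prahladh Harsha, Adam Klivans, and Raghu Meka. 2012. An invariance principle for polytopes. *Journal of the ACM*, 59(6).

Fedor Nazarov. 2003. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*.

Ryan O'Donnell and Karl Wimmer. 2007. Approximation by DNF: Examples and counterexamples. In *ICALP*.

Sidney C. Port and Charles J. Stone. 1974. Fisher information and the Pitman estimator of a location parameter. *Annals of Statistics*, 2(2).

Shauli Ravfogel, Yanai Elazar, Hila Gonen, Michael Twiton, and Yoav Goldberg. 2020. Null it out: Guarding protected attributes by iterative nullspace projection. In *ACL*.

Shauli Ravfogel, Yoav Goldberg, and Ryan Cotterell. 2023. Log-linear guardedness and its implications. In *ACL*. arXiv:2210.10012.

Shauli Ravfogel, Michael Twiton, Yoav Goldberg, and Ryan Cotterell. 2022. Linear adversarial concept erasure. In *ICML*.

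Charles Stein. 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the Sixth Berkeley Symposium*.

Aad W. van der Vaart. 1998. *Asymptotic Statistics*. Cambridge University Press.

## A Appendix

### A.1 Functions of Few Linear Forms

*Proof of Lemma 3.3.* By mollification and dominated convergence, we may assume that $G$ is smooth with bounded derivatives.

**A Hessian bound.** Let $V\sim\beta^{\otimes n}$, let $M$ be a symmetric matrix, and let $f$ be smooth with $|f|\le1$. Integrating by parts twice gives
$$\mathbb E\operatorname{tr}(M\nabla^2f(V))=\mathbb E\Big[f(V)\Big(2\sum_{j<l}M_{jl}\tfrac{\beta'}\beta(V_j)\tfrac{\beta'}\beta(V_l)+\sum_jM_{jj}\tfrac{\beta''}\beta(V_j)\Big)\Big].$$
The functions $\beta'/\beta$ and $\beta''/\beta$ are centered and square integrable under $\beta$. So the terms in the two sums are mutually orthogonal, and Cauchy–Schwarz yields
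$$|\mathbb E\operatorname{tr}(M\nabla^2f(V))|\le C\|M\|_{\rm F}.\tag{6}$$

Generate $X$ by putting each index in a set $T$ independently with probability $p$. Draw the coordinates in $T$ from $\beta$ and the others from $(\rho-p\beta)/(1-p)$. Let $A_i$ be the $i$th column of $A$, and let $A_T$ consist of the columns indexed by $T$. Let $\Pi_T$ be the orthogonal projection of $\mathbb R^T$ onto the row space of $A_T$.

**The bound for $\beta''$.** We have $r_i^{\beta''}(F)=\mathbb E[\partial_i^2F(X)\mid i\in T]$. The Hessian of $F$ in the coordinates of $T$ satisfies $\nabla_T^2F=\Pi_T(\nabla_T^2F)\Pi_T$. Hence, for any signs $\varepsilon_i$,
$$\sum_i\varepsilon_ir_i^{\beta''}(F)=\frac1p\,\mathbb E\operatorname{tr}\big(\Pi_T\operatorname{diag}(\varepsilon_T)\Pi_T\,\nabla_T^2F(X)\big).$$
The matrix $\Pi_T\operatorname{diag}(\varepsilon_T)\Pi_T$ has Frobenius norm at most $\sqrt k$. Condition on $T$ and on the coordinates outside $T$, and apply (6).

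**The bounds for $\nu$.** Fix $i$. Condition on $T\setminus\{i\}$ and on the coordinates outside $T\cup\{i\}$. Let $u(s)$ be the conditional expectation of $F$ when $X_i$ is set to $s$. Define
$$m_i=\min\Big\{\|b\|_2^2:\ A_i=\sum_{j\in T\setminus\{i\}}b_jA_j\Big\},$$
with $m_i=\infty$ if there is no such $b$.

For any such $b$, we have $\partial_i^2F=b^\top(\nabla^2_{T\setminus\{i\}}F)b$. Thus (6) gives $|u''|\le Cm_i$. We also have $|u|\le1$. Since $\nu$ annihilates affine functions and $\int(1+s^2)|\nu|(ds)<\infty$, Taylor's theorem gives
$$\Big|\int u\,d\nu\Big|\le C\min(1,m_i).$$

Let $\tau_i$ be the $i$th diagonal entry of $\Pi_{T\cup\{i\}}$. Then
$$1-\tau_i=\max\{z_i^2:\ A_{T\cup\{i\}}z=0,\ \|z\|_2\le1\}=\frac1{1+m_i}.$$
So $\min(1,m_i)\le2\tau_i$, and $|r_i^\nu(F)|\le C\,\mathbb E\tau_i$. Since $\tau_i$ is independent of the event $i\in T$,
$$\sum_i\mathbb E\tau_i=\frac1p\,\mathbb E\sum_{i\in T}\tau_i=\frac1p\,\mathbb E\operatorname{tr}\Pi_T\le\frac kp .$$

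Finally, let $A=w^\top$. Then $\tau_i\le2w_i^2/p$ unless $\sum_{j\in T}w_j^2<p/2$. By Chebyshev's inequality, that event has probability at most $4\|w\|_\infty^2/p$. Hence $\mathbb E\tau_i\le6B^2/(pD)$. ∎

### A.2 Exponential Sums as Maxima

*Proof of Lemma 4.4.* Write $Q=Q_{u,a}$, which is $O_P(1)$ by Lemma 4.2. Let $L$ be a constant chosen below, and put
$$n=\lceil L\|u\|_1\rceil=\Theta(\sqrt D),\qquad\pi_i=u_i/\|u\|_1,\qquad t_0=na\Lambda'(a).$$
Define a random linear form $\xi(x)=a\sum_{j=1}^nx_{i_j}$, where the indices $i_j$ are drawn from $\pi$, independently of each other and of $X$. We estimate the upper tail of $\xi=\xi(\widetilde X)$ given $\widetilde X$.

**Tilting.** Let $\Gamma=\sum_i\pi_ie^{a\widetilde X_i}=e^{\Lambda(a)}(1+Q/\|u\|_1)$. Then
$$n\log\Gamma=n\Lambda(a)+LQ+o_P(1).\tag{7}$$
Write $\mathbb E^*$ for the conditional expectation when the indices are instead drawn from $\pi_i^*=\pi_ie^{a\widetilde X_i}/\Gamma$. For every $t$,
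$$\mathbb P(\xi>t\mid\widetilde X)=\Gamma^ne^{-t}\,\mathbb E^*\big[e^{-(\xi-t)}\mathbf 1[\xi>t]\big].\tag{8}$$

By Lemma 4.2, the first four moments of $\widetilde X_{i_1}$ under $\pi^*$ are within $O_P(D^{-1/2})$ of those of the fixed law $e_a\rho$. That law has mean $\Lambda'(a)$ and positive variance. In particular, $\mathbb E^*\xi=t_0+O_P(1)$.

The Berry–Esseen theorem now gives two bounds under the tilted law. They hold with probability tending to one over $\widetilde X$, and their constants depend only on $\rho$ and $a$.

- Every unit interval contains $\xi$ with probability at most $C/\sqrt n$.
- For $|t-t_0|\le\sqrt n$ and $0<b\le\sqrt n$, the interval $(t,t+b]$ contains $\xi$ with probability at least $(cb-C)/\sqrt n$.

Sum the first bound over the unit intervals to the right of $t$, and use the second with a large constant $b$. This gives $C_1=C_1(\rho,a)$ such that
$$C_1^{-1}\le\sqrt n\;\mathbb E^*\big[e^{-(\xi-t)}\mathbf 1[\xi>t]\big]\le C_1\qquad\text{for all }|t-t_0|\le\sqrt n.\tag{9}$$

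**The maximum.** Draw $N=\lceil\sqrt n\,e^{t_0-n\Lambda(a)}\rceil$ independent forms $\xi_1,\dots,\xi_N$. The exponent is nonnegative by convexity of $\Lambda$, and $N\le\exp(O(\sqrt D))$. For each fixed $z\in\mathbb R$, equations (7)–(9) give, with probability tending to one,
$$\frac{e^{-z}}{2C_1}\le N\,\mathbb P(\xi>t_0+LQ+z\mid\widetilde X)\le4C_1e^{-z}.$$
Take $z>0$. A union bound at $z$ and independence at $-z$ yield
$$\mathbb P\Big(\big|\max_j\xi_j(\widetilde X)-t_0-LQ\big|>z\Big)\le4C_1e^{-z}+\exp\!\big(-e^z/(2C_1)\big)+o(1).$$

Choose $z$ so that the first two terms sum to at most $\eta/2$. Because $C_1$ does not depend on $L$, we may then set $L=z/\eta$. By averaging, some fixed choice of the forms makes $M=(\max_j\xi_j-t_0)/L$ satisfy the claim. ∎

### A.3 The Unrestricted Adversary

*Proof of Proposition 4.6.* There is nothing to prove if $J=\infty$. Otherwise, Lemma 3.4 gives $\|v\|_\infty\to0$ and $\|v-w\|_2\to0$. Put $R=\sum_iv_i\sigma(X_i)$. We use two classical results.

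- If $J<\infty$, $\|v\|_\infty\to0$ and $\|v\|_2\to1$, then for fixed $t$ the law of $X+tv$ is contiguous to that of $X$. Its log-likelihood ratio is $tR-t^2J/2+o_P(1)$ (Hájek and Šidák, 1967, Ch. VI).
- Under contiguity, suppose that a statistic and the likelihood ratio converge jointly in law to $(W,L)$. Then the expectation of a bounded continuous function $g$ of the statistic under the alternative tends to $\mathbb E[g(W)L]$ (van der Vaart, 1998, Theorem 6.6).

Let $f_D$ be invariant with $|f_D|\le1$. Every subsequence has a further subsequence along which $(S,R,f_D(X))$ converges in law, and we denote the limit by $(S,R,f)$. The limiting pair $(S,R)$ is centered normal, with variances $1$ and $J$ and covariance $1$.

Shifting $X$ by $tv$ adds $t$ to $w\cdot X$ and leaves $f_D$ unchanged. Hence, for all real $\alpha$ and $t$,
$$\mathbb E\big[f\,e^{i\alpha S}e^{tR-t^2J/2}\big]=e^{i\alpha t}\,\mathbb E\big[f\,e^{i\alpha S}\big].$$
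Both sides are entire in $t$. Setting $t=-i\alpha/J$ gives
$$\mathbb E[f\,e^{i\alpha S}]=e^{-\alpha^2/(2J)}\,\mathbb E[f\,e^{i\alpha S_0}],\qquad S_0=S-R/J\sim\mathcal N(0,1-1/J).$$

Let $N\sim\mathcal N(0,1/J)$ be independent of $(f,S_0)$. By Fourier uniqueness for signed measures,
$$\mathbb E[f\operatorname{sgn}S]=\mathbb E[f\operatorname{sgn}(S_0+N)]\le\mathbb E\big|\mathbb E[\operatorname{sgn}(S_0+N)\mid S_0]\big|=\mathbb E[\operatorname{sgn}S_0\operatorname{sgn}(S_0+N)]=\lambda .$$
The limiting $S$ has no atom at zero, so the left side is the limit of $\mathbb E[Zf_D(X)]$ along the subsequence. Equation (1) completes the proof. ∎
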